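# A SHORT PROOF OF THE FERLAND-ZUBIETA-SPIESS LIMIT POINT THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ferland, Zubieta and Spiess showed that their Gauss-Seidel-Newton method on the non-negative orthant has only stationary limit points. They assumed a convex $C^2$ objective that is bounded below, has an $L$-Lipschitz gradient, and has diagonal second derivatives uniformly above $L/2$. This theorem is derived here from one scalar Taylor expansion and one passage to the limit, without showing that the steps tend to zero. The proof only requires a $C^2$ objective whose second derivative along each coordinate half-line is positive and varies by a factor less than two. No larger factor suffices.

## RÉSUMÉ

Nous donnons une preuve courte du théorème de Ferland, Zubieta et Spiess sur la stationnarité des points d'accumulation de leur méthode de Gauss-Seidel-Newton dans l'orthant positif. Elle repose sur un développement de Taylor en une variable et un passage à la limite. Il suffit que l'objectif soit de classe $C^2$ et que, sur chaque demi-droite parallèle à un axe, sa dérivée seconde soit strictement positive et varie d'un facteur inférieur à deux. Aucun facteur plus grand ne convient.

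## 1. INTRODUCTION

Suppose that one commodity is shipped from $m$ supply nodes to $n$ demand nodes in amounts $t_{ij}$, so that node $i$ supplies $d_i=\sum_j t_{ij}$ and node $j$ receives $b_j=\sum_i t_{ij}$. Let $S_i(d_i)$ be the supply price, $I_j(b_j)$ the demand price and $c_{ij}(t_{ij})$ the unit shipping cost, and write

$$F_{ij}(t)=S_i(d_i)+c_{ij}(t_{ij})-I_j(b_j).$$

A flow $t$ is a spatial price equilibrium when

$$t_{ij}\ge 0,\qquad F_{ij}(t)\ge 0,\qquad t_{ij}F_{ij}(t)=0\qquad\text{for all }(i,j). \tag{1.1}$$

These are the Kuhn-Tucker conditions of

$$\min_{t\ge0}\; g(t)=\sum_i\int_0^{d_i}S_i(s)\,ds+\sum_{i,j}\int_0^{t_{ij}}c_{ij}(s)\,ds-\sum_j\int_0^{b_j}I_j(s)\,ds. \tag{1.2}$$

The O-D Algorithm of Ferland, Zubieta and Spiess (1986) applies one projected Newton step to each variable in turn. Their Theorem 2.3 states that its limit points are stationary for any objective satisfying hypotheses H1 to H3 below. Their proof first bounds the decrease of the objective from below by a fixed multiple of the squared step. It deduces that the steps tend to zero, then that limit points are fixed points, and finally that fixed points are stationary. This is also the usual pattern for gradient projection methods (see Bertsekas and Tsitsiklis, 1989).

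Later analyses treat broader classes of methods. Tseng and Yun (2009) and Bonettini et al. (2015) use Armijo line searches, and Bilenne (2015) gives a condition close to H3 under which the unit step is accepted. Razaviyayn et al. (2013) use either a line search or upper bounds on the objective, and Lauga (2026) combines upper bounds with the Kurdyka-Łojasiewicz property.

The closest precedents for our argument are older. Zangwill (1969) and Meyer (1976) identify limit points from strict descent and a continuity property of the algorithm, and Luenberger (1984) applies this principle to coordinate descent with exact line searches. Schechter (1962, 1968) obtains descent for unconstrained Newton relaxation by comparing diagonal second derivatives. A related ratio condition on the full Hessian appears in Karimireddy et al. (2018).

In this paper these classical ideas are combined with the standard way of writing a complementarity condition as $\min\{a,b\}=0$. The Newton step is itself such a minimum, so its formula gives both descent and stationarity. Our contribution is the resulting short proof, which uses none of the results cited above.

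Section 2 contains the complete proof. Section 3 compares it with the original one and examines its hypothesis.

## 2. COORDINATE DECOMPOSITION

Consider the problem

$$\min_{x\ge 0} f(x),\qquad f\in C^2(R^N).$$

Write $\nabla_i f$ and $\nabla_{ii}f$ for the first and second partial derivatives in $x_i$, and $e_i$ for the $i$th unit vector. When $\nabla_{ii}f>0$ on the orthant, the procedure replaces $x_i$ by $\max\{0,\;x_i-\nabla_if(x)/\nabla_{ii}f(x)\}$ for $i=1,\dots,N$ in turn, always at the current point $x$. The $i$th update is therefore

$$T_i(x)=x-r_i(x)e_i,\qquad r_i(x)=\min\Big\{x_i,\ \frac{\nabla_if(x)}{\nabla_{ii}f(x)}\Big\}, \tag{2.1}$$

which is a continuous map of the orthant into itself. As in Ferland et al. (1986), put $T=T_N\circ\dots\circ T_1$. The iterates are $x^{k+1}=T(x^k)$, with $x^0\ge0$. If the procedure stops because $x^{k+1}=x^k$, we regard the sequence as constant from then on.

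The hypotheses of the original theorem are the following.

**H1.** $f$ is $C^2$, convex and bounded below.

**H2.** $\nabla_{ii}f(x)>0$ for all $x\ge0$ and all $i$.

**H3.** For some $L,\varepsilon>0$, we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ and $\nabla_{ii}f(x)>L/2+\varepsilon$ for all $x,y\ge0$ and all $i$.

We use only one consequence of them.

**H.** $f$ is $C^2$ and, for each $i$, $\;0<\nabla_{ii}f(y)<2\nabla_{ii}f(x)$ whenever $x,y\ge0$ differ at most in coordinate $i$.

Indeed, H3 bounds the difference quotients of $\nabla_if$ by $L$, so $\nabla_{ii}f(y)\le L<2\nabla_{ii}f(x)$.

We first show that an update which moves the point lowers the objective.

**Proposition 2.1.** Assume H. If $x\ge0$ and $r_i(x)\ne0$, then $f(T_i(x))<f(x)$.

**Proof.** Let $r=r_i(x)$ and $q=\nabla_if(x)/\nabla_{ii}f(x)$. By (2.1), either $r=q$ or $0\le r<q$, and in both cases $rq\ge r^2$. By Taylor's formula there is a point $y$ on the segment from $x$ to $T_i(x)$ such that

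$$f(T_i(x))-f(x)=-rq\,\nabla_{ii}f(x)+\tfrac12r^2\,\nabla_{ii}f(y)\le\tfrac12r^2\big[\nabla_{ii}f(y)-2\nabla_{ii}f(x)\big]<0.\qquad\square$$

The theorem follows by running the procedure once from the limit point.

**Theorem 2.2.** Assume H, which holds in particular under H1, H2 and H3. Then every limit point $\bar x$ of $\{x^k\}$ is stationary:

$$\nabla f(\bar x)^T(\bar x-x)\le0\qquad\text{for all }x\ge0.$$

**Proof.** By Proposition 2.1 the sequence $f(x^k)$ is nonincreasing, and it has a subsequence tending to $f(\bar x)$. Hence $f(\bar x)\le f(x^{k+1})=f(T(x^k))$ for every $k$. Letting $x^k\to\bar x$ along a subsequence gives

$$f(\bar x)\le f(T(\bar x)).$$

Each of the $N$ updates leading from $\bar x$ to $T(\bar x)$ either leaves the point unchanged or strictly lowers $f$. So all of them leave it unchanged, and $r_i(\bar x)=0$ for every $i$. By (2.1), this means that $\nabla_if(\bar x)\ge0$ and $\bar x_i\nabla_if(\bar x)=0$. Thus, for every $x\ge0$,

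$$\nabla f(\bar x)^T(\bar x-x)=-\nabla f(\bar x)^Tx\le0.\qquad\square$$

## 3. COMPARISON AND CONSEQUENCES

### 3.1 The two proofs

Table 3.1 lists the stages of the original proof and what becomes of each one.

**Table 3.1**

| Ferland et al. (1986), in their numbering | Present proof |
|---|---|
| Quadratic subproblem and its variational inequality, (2.4) to (2.6) | The inequality $rq\ge r^2$ |
| Integral estimate giving a uniform decrease, (2.9) | The sign of one scalar Taylor expression |
| Coordinate steps tend to zero, Proposition 2.1 ii) | Not needed |
| Full steps tend to zero, Corollary 2.2 | Not needed |
| Passage to the limit in $T(x^k)-x^k$ | Passage to the limit in $f(T(x^k))$ |
| Second use of the variational inequality to obtain stationarity | Read off from $r_i(\bar x)=0$ |

The margin $\varepsilon$ and the lower bound on $f$ serve in the original proof to make the steps tend to zero, so they disappear with that stage. Convexity is not needed for stationarity. When $f$ is convex, the stationary limit points are global minimizers.

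### 3.2 The factor two

The constant in H is the largest possible, even for convex functions of one variable.

**Proposition 3.1.** For every $c>2$ there is a convex function $f\in C^2(R)$, bounded below and with $1\le f''<c$, for which the procedure started at $0$ alternates between two nonstationary points.

**Proof.** Choose an integer $p\ge1$ with $2+1/p<c$. Define $f$ by $f(0)=0$, $f'(0)=-2$ and

$$f''(s)=1+\Big(1+\frac1p\Big)\max\{0,\ 1-|s-1|^p\}.$$

Then $1\le f''\le2+1/p$, so $f$ is strongly convex and hence bounded below. Since $\int_0^2f''(s)\,ds=4$, we have $f'(2)=2$. As $f''(0)=f''(2)=1$, formula (2.1) gives $T(0)=2$ and $T(2)=0$. The point $0$ is not stationary because $f'(0)<0$, and the interior point $2$ is not stationary because $f'(2)\neq0$. $\square$

### 3.3 Spatial price equilibrium

For problem (1.2), hypothesis H can be checked one origin-destination pair at a time.

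**Corollary 3.2.** Assume that $S_i$, $I_j$ and $c_{ij}$ belong to $C^1(R)$, and that for each pair $(i,j)$ there is a number $a_{ij}>0$ with

$$a_{ij}\le S_i'(d)+c_{ij}'(s)-I_j'(b)<2a_{ij}\qquad\text{for all }d,s,b\ge0.$$

Then every limit point of the O-D Algorithm, that is, of the procedure applied to $g$, satisfies (1.1).

**Proof.** The first and second derivatives of $g$ in $t_{ij}$ are $F_{ij}(t)$ and $S_i'(d_i)+c_{ij}'(t_{ij})-I_j'(b_j)$. Hence $g$ satisfies H, and the Kuhn-Tucker conditions obtained in the proof of Theorem 2.2 are (1.1). $\square$

The corollary covers models that H3 excludes. For example, take $S_i'=c_{ij}'=-I_j'=1$. The Hessian of $g$ then has diagonal entries $3$ and row sums $m+n+1$. So H3 would require $m+n+1\le L<6$, which fails as soon as $m+n\ge5$, whereas H holds for all $m$ and $n$. In this affine case the procedure is the projected Gauss-Seidel method, whose convergence is already known (see Luo and Tseng, 1989).

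## REFERENCES

BERTSEKAS, D.P. and J.N. TSITSIKLIS. 1989. *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, Englewood Cliffs, NJ.

BILENNE, O. 2015. Asymptotic Convergence Rates for Coordinate Descent in Polyhedral Sets. arXiv:1509.05125.

BONETTINI, S., M. PRATO and S. REBEGOLDI. 2015. A Cyclic Block Coordinate Descent Method with Generalized Gradient Projections. arXiv:1502.06737.

FERLAND, J.A., L. ZUBIETA and H. SPIESS. 1986. Nonlinear Spatial Price Equilibrium. Publication 477, Centre de recherche sur les transports, Université de Montréal.

KARIMIREDDY, S.P., S.U. STICH and M. JAGGI. 2018. Global Linear Convergence of Newton's Method without Strong-Convexity or Lipschitz Gradients. arXiv:1806.00413.

LAUGA, G. 2026. A Block-Coordinate Descent Framework for Non-Convex Composite Optimization. Application to Sparse Precision Matrix Estimation. arXiv:2601.21467.

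LUENBERGER, D.G. 1984. *Linear and Nonlinear Programming*. Addison-Wesley, Reading, MA.

LUO, Z.-Q. and P. TSENG. 1989. On the Convergence of a Matrix Splitting Algorithm for the Symmetric Linear Complementarity Problem. Report LIDS-P-1884, Massachusetts Institute of Technology.

MEYER, R.R. 1976. Sufficient Conditions for the Convergence of Monotonic Mathematical Programming Algorithms. *Journal of Computer and System Sciences* 12, 108-121.

RAZAVIYAYN, M., M. HONG and Z.-Q. LUO. 2013. A Unified Convergence Analysis of Block Successive Minimization Methods for Nonsmooth Optimization. *SIAM Journal on Optimization* 23, 1126-1153.

SCHECHTER, S. 1962. Iteration Methods for Nonlinear Problems. *Transactions of the American Mathematical Society* 104, 179-189.

SCHECHTER, S. 1968. Relaxation Methods for Convex Problems. *SIAM Journal on Numerical Analysis* 5, 601-612.

TSENG, P. and S. YUN. 2009. A Coordinate Gradient Descent Method for Nonsmooth Separable Minimization. *Mathematical Programming* 117, 387-423.

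ZANGWILL, W.I. 1969. *Nonlinear Programming: A Unified Approach*. Prentice-Hall, Englewood Cliffs, NJ.
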